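# Horizon Adaptation for Nonlinear Model Predictive Controllers with Limited Prediction Speed: Sharp Worst Case Bounds on Stability and Suboptimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study horizon adaptation when predictions advance by only $b>1$ time steps per sampling period and the plant has not been analyzed offline. We consider deterministic controllers and undisturbed systems with positive definite stage costs whose optimal cost is bounded by a function $B$ of the minimal stage cost. For $B(r)=O(r e^{c\sqrt{\ln r}})$, a single controller can globally stabilize all such systems if and only if $b>e^{c^2/8}$. Above this threshold, an adaptation scheme that uses exact finite horizon solutions succeeds without an inner loop and without knowing $B$. For $B(r)=\gamma r$, we determine the best worst case degree of suboptimality exactly. Above a minimal initial horizon depending only on $b$, its logarithm is asymptotic to $-\ln^2\gamma/(2\ln b)$ as $\gamma\to\infty$. For linear quadratic problems of arbitrary dimension, the same asymptotic law holds with $(b+\sqrt{b^2+4})/2$ in place of $b$.

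## 1. Introduction

Nonlinear model predictive control (NMPC) approximates an infinite horizon optimal control problem by a sequence of finite horizon problems which are solved while the process is running. Without terminal constraints or terminal costs, stability and suboptimality follow from a controllability condition if the horizon is long enough [7, 10, 11, 19]. If the optimal cost is at most $\gamma$ times the minimal stage cost, the estimate in [10] requires a horizon of about $\gamma\ln\gamma$ for the standard scheme.

Since such bounds are rarely known, Pannek [17] proposed to start with a short horizon and to prolong it whenever a relaxed Lyapunov inequality fails, see also [6, 9, 13]. The prolongation takes place in an inner loop which has to terminate before the next control value is applied. This conflicts with the purpose of the adaptation. In [17, Table 1], all six adaptive variants reduce the mean computing time but more than double the maximal one, and the maximum decides whether a controller runs in real time. Practical rules therefore bound the change of the horizon, as suggested in [17], or interrupt the loop when time runs out, as in Krener's scheme with terminal costs [15]. The plant then moves on while the horizon is still too short, possibly to states which require an even longer one.

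We ask when the horizon can catch up and what is lost in the meantime. Our only restriction on the controller is that it is deterministic and learns about the plant through predictions which advance by at most $b$ steps per sampling period. We consider undisturbed systems with positive definite stage costs and a bound $V_\infty\le B(l^*)$, where $l^*$ is the minimal stage cost, and obtain the following results.

* For $B(r)=O(re^{c\sqrt{\ln r}})$, the critical speed for global stabilization of the whole class is $e^{c^2/8}$ (Theorems 7 and 11). Above it, a scheme which does not know $B$ succeeds. At or below it, every controller lets some smooth scalar system diverge.
* For $B(r)=\gamma r$, the best guaranteed degree of suboptimality is the survival probability of an explicit Markov chain (Theorem 13). Our scheme attains the two leading terms of its logarithm without knowing $\gamma$ (Theorem 8). This loss is quasi-polynomial in $\gamma$, whereas the standard feedback with bounded horizon increments can lose an exponential factor (Theorem 9).
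* For linear quadratic problems of arbitrary dimension the optimal loss is still quasi-polynomial, and we determine its leading constant (Theorem 16).

Several ingredients of our scheme are known. Optimizing from a predicted state compensates computational delay [5]. Real-time search uses the execution time of several actions for a deeper lookahead [12, 14]. Varying control horizons and multistep Lyapunov tests are studied in [10, 18], and predicted states of small cost are exploited in [1, 7]. The guarantees in [6, 13, 17], however, presuppose that a suitable horizon is found within each sampling period. To our knowledge, neither the speed needed to dispense with this premise nor the resulting loss has been determined before. Our question is modeled on data rate theorems [16] and on the limits of feedback in [20], and the lower bounds use the resisting oracle technique of [3].

Section 2 fixes the setting and defines the speed of a controller. Section 3 presents and analyzes the adaptation scheme. Section 4 proves the limits of simple and of arbitrary strategies, Section 5 treats linear quadratic problems, and Section 6 lists open questions.

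## 2. Setup and Preliminaries

We consider control systems
$$x(n+1)=f(x(n),u(n)),\qquad x(0)=x_0, \tag{1}$$
where states and controls lie in subsets $\mathbb X$ and $\mathbb U$ of metric spaces. A control sequence $u$ is admissible if its trajectory $x_u(\cdot,x_0)$ stays in $\mathbb X$. For a stage cost $l:\mathbb X\times\mathbb U\to[0,\infty)$ and $N\in\mathbb N\cup\{\infty\}$, let
$$J_N(x_0,u)=\sum_{k=0}^{N-1}l(x_u(k,x_0),u(k)),\qquad V_N(x_0)=\inf_{u\text{ admissible}}J_N(x_0,u).$$
For finite $N$ we assume that the infimum is attained. To solve the problem means to find a global minimizer, with ties broken by a fixed rule. The first element of the minimizer is the standard feedback $\mu_N(x_0)$. We write $l^*:=V_1$, and $\|x\|$ for the distance from $x$ to a given equilibrium $x^*$.

**Assumption 1.** There exist $\chi_1,\chi_2,B\in\mathcal K_\infty$ such that, for all $x\in\mathbb X$,
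$$\chi_1(\|x\|)\le l^*(x)\le\chi_2(\|x\|),\qquad V_\infty(x)\le B(l^*(x)).$$

We use three classes of problems satisfying Assumption 1.

* For $c\ge0$, the class $\mathcal P_c$ consists of the problems for which there is a $K\ge1$ with $B(r)\le Kre^{c\sqrt{\ln r}}$ for all $r\ge1$.
* For $\gamma>1$, the class $\mathcal L_\gamma$ consists of the problems with $B(r)=\gamma r$.
* The class $\mathcal Q_\gamma\subset\mathcal L_\gamma$ consists of the unconstrained problems of any finite dimension with $f(x,u)=Ax+Gu$ and $l(x,u)=|x|^2+|u|^2$.

**Definition 2.** The *prediction data of depth* $E$ consist of all admissible control sequences $u$ of length $E$ for $x_0$, together with the states $x_u(k,x_0)$ and the costs $l(x_u(k,x_0),u(k))$ for $0\le k<E$. A controller has *speed* $b>1$ and *initial horizon* $N_0\ge2$ if $u(n)$ is a function of $n$ and of the prediction data of depth
$$E_n:=N_0+\lfloor bn\rfloor. \tag{2}$$
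This function has to be the same for all problems of the class under consideration.

At time $n$ such a controller knows $x(0),\dots,x(n)$ and may solve any problem for $x(n)$ with horizon up to $E_n-n$. It may use memory, terminal weights and unlimited further computation, so lower bounds in this model apply to a wide range of schemes. Our scheme in Section 3 needs much less, namely a solver which handles horizon $N$ within $N/b$ sampling periods.

We denote the closed loop cost by $V^{\rm cl}(x_0)=\sum_{n\ge0}l(x(n),u(n))$. The closed loop is called globally asymptotically stable if there is a $\beta\in\mathcal{KL}$ with $\|x(n)\|\le\beta(\|x_0\|,n)$ for all $x_0$ and $n$, where the controller is started at $n=0$. For fixed $b$ and $N_0$, the *optimal degree of suboptimality* $\alpha^\star(\mathcal C)$ of a class $\mathcal C$ is the supremum of all $\alpha$ such that some controller as in Definition 2 guarantees
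$$\alpha V^{\rm cl}(x_0)\le V_\infty(x_0)$$
for all problems in $\mathcal C$ and all initial values.

The following estimate is standard, cf. [10, 19].

**Lemma 3.** *Consider a problem in $\mathcal L_\gamma$ and an optimal control $u$ for $V_N(x)$. Then, for $0\le k<N$,*
$$\sum_{m=k}^{N-1}l(x_u(m,x),u(m))\le(1-1/\gamma)^kV_N(x).$$

*Proof.* By the principle of optimality the sum equals $V_{N-k}(x_u(k,x))$, which is at most $\gamma$ times its first term. Removing this term therefore multiplies the sum by at most $1-1/\gamma$. ∎

## 3. Adapting the NMPC Scheme in Real Time

The scheme implements most of the current open loop control and uses this time to solve the next, possibly longer, problem. The change to the new control takes place within a short window at the end of the horizon.

Throughout this section we fix $b>1$, $\overline\alpha\in(0,1)$ and an integer
$$N_0>M^*:=\frac{2(b+1)}{b-1}. \tag{3}$$
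The letter $C$ denotes constants which depend only on these three numbers. Starting from $M_0:=N_0$, we define horizons $M_i$ and window lengths $h_i$ by
$$\varepsilon_i:=\frac{b-1}{2b(i+1)(1+\ln(i+1))^2},\qquad h_i:=1+\lfloor\varepsilon_iM_i\rfloor,\qquad M_{i+1}:=\lfloor b(M_i-h_i)\rfloor.$$
We also set $H_i:=\min\{h_k: k\ge\max\{i-1,0\}\}$, which is nondecreasing in $i$.

**Lemma 4.** *The sequence $(M_i)$ is strictly increasing, $1\le h_i<M_i$, and $M_i\ge b^i/C$. Moreover,*
$$\ln H_i\ge i\ln b-\ln(i+1)-2\ln(1+\ln(i+1))-C. \tag{4}$$

*Proof.* We have $M_{i+1}>b(1-\varepsilon_i)M_i-(b+1)$ and $b(1-\varepsilon_i)\ge(b+1)/2$. By induction,
$$M_{i+1}-M^*>\tfrac{b+1}{2}(M_i-M^*)>0.$$
Hence $(M_i)$ is increasing, $1\le h_i<M_i$, and $\sum_i1/M_i<\infty$. Furthermore,
$$1\ge\frac{M_{i+1}}{bM_i}\ge\max\Big\{\frac1b,\ 1-\varepsilon_i-\frac2{M_i}\Big\}.$$
Since $\sum_i\varepsilon_i<\infty$, the infinite product of these ratios is positive, which gives $M_i\ge b^i/C$. Now $h_i>\varepsilon_iM_i$ yields (4) for $h_i$. The right hand side of (4) is eventually increasing and has bounded increments, so (4) holds for $H_i$ after enlarging $C$. ∎

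The scheme runs in cycles. Cycle $j$ starts at time $t_j$ in the state $x_j$. At that time the optimal control $u_j$ for the horizon $N_j:=M_{i_j}$ and the value $Y_j:=V_{N_j}(x_j)$ are available.

**Algorithm 5.** Set $j=t_0=i_0=0$ and solve the problem for $x_0$ with horizon $N_0$.

1. Choose $m_j\in\{N_j-h_{i_j},\dots,N_j-1\}$ such that $l(x_{u_j}(m_j,x_j),u_j(m_j))$ is minimal. Set
$$t_{j+1}:=t_j+m_j,\qquad x_{j+1}:=x_{u_j}(m_j,x_j),\qquad S_j:=J_{m_j}(x_j,u_j).$$
2. If $j\ge1$ and the relaxed Lyapunov inequality
$$Y_{j-1}\ge Y_j+\overline\alpha S_{j-1} \tag{5}$$
is violated, set $i_{j+1}:=i_j+1$. Otherwise set $i_{j+1}:=i_j$.
3. Implement $u_j(0),\dots,u_j(m_j-1)$. Meanwhile, solve the problem for $x_{j+1}$ with horizon $N_{j+1}$. Increase $j$ by one and go to Step 1.

A violation of (5) is never repaired. It only affects the next horizon. By construction,
$$N_{j+1}\le M_{i_j+1}\le b(M_{i_j}-h_{i_j})\le bm_j.$$
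Thus a solver which handles horizon $N$ within $N/b$ periods always finishes in time. Moreover, $t_j+N_j\le N_0+\dots+N_j\le N_0+bt_j$, so Algorithm 5 has speed $b$ in the sense of Definition 2.

Let $F_j$ be the number of violations of (5) in the cycles $1,\dots,j$. The closed loop can be compared with the scalar recursion
$$v_0(r):=r,\qquad v_{i+1}(r):=B\big(v_i(r)/H_i\big). \tag{6}$$

**Lemma 6.** *Under Assumption 1, we have for all $i,j\in\mathbb N_0$*
$$Y_{j+1}\le B(Y_j/H_{F_j}),\qquad Y_j\le v_{F_j}(Y_0),\qquad \overline\alpha\sum_{j:\,F_j=i}S_j\le v_i(Y_0). \tag{7}$$

*Proof.* The $h_{i_j}$ stage costs compared in Step 1 sum to at most $Y_j$. Hence $l^*(x_{j+1})\le Y_j/h_{i_j}$. With $F_{-1}:=0$ we have $i_j=F_{j-1}\ge F_j-1$, so $h_{i_j}\ge H_{F_j}$. This gives the first inequality.

If (5) holds in cycle $j+1$, then $F_{j+1}=F_j$ and $Y_{j+1}\le Y_j$. Otherwise $F_{j+1}=F_j+1$ and the first inequality applies. The second inequality follows by induction.

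Finally, let $p\le q$ and $F_p=F_q=i$. Summing (5) and using $S_q\le Y_q$ yields
$$\overline\alpha\sum_{j=p}^qS_j\le Y_p-Y_q+\overline\alpha S_q\le Y_p\le v_i(Y_0). \qquad ∎$$

**Theorem 7.** *Suppose (3) holds and $b>e^{c^2/8}$. Then the closed loop of Algorithm 5 is globally asymptotically stable for every problem in $\mathcal P_c$.*

*Proof.* *Step 1: $v_i(r)\to0$ for every $r>0$.* Let $y_i:=\max\{0,\ln v_i(r)\}$. Distinguishing the cases $v_i(r)\le H_i$ and $v_i(r)>H_i$ in (6), we obtain
$$y_{i+1}\le\ln K+\max\{0,\ y_i+c\sqrt{y_i}-\ln H_i\}. \tag{8}$$
In particular $\sqrt{y_{i+1}}\le\sqrt{y_i}+c/2+\sqrt{\ln K}$, so $s:=\limsup_i\sqrt{y_i}/i$ is finite. By (4) and (8),
$$y_{i+1}-y_i\le\big(\max\{0,cs-\ln b\}+o(1)\big)\,i.$$
Summation gives $2s^2\le\max\{0,cs-\ln b\}$. Since $c^2<8\ln b$, the polynomial $2s^2-cs+\ln b$ is positive on $\mathbb R$. Hence $s=0$.

For large $i$, (8) now implies $y_{i+1}\le\max\{\ln K,y_i\}$. Thus $(v_i(r))$ is bounded, and (6) together with $H_i\to\infty$ shows $v_i(r)\to0$.

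*Step 2: for each $\delta>0$ there is an $\eta>0$ such that $Y_j\le\eta$ implies $Y_k\le\delta$ for all $k\ge j$.* Choose $i_\delta$ with $B(\delta/H_{i_\delta})\le\delta$. Choose $\eta$ such that the iterates $B^k(\eta)$, $0\le k\le i_\delta$, are at most $\delta$. The value $Y$ can increase only at a violation, and then at most to $B(Y)$. It therefore stays at most $\delta$ through the first $i_\delta$ violations after cycle $j$. From then on $F_k\ge i_\delta$, and the first inequality in (7) preserves the bound.

*Step 3: conclusion.* Let $\|x_0\|\le R$, so that $Y_0\le r:=B(\chi_2(R))$. During cycle $j$ we have $\chi_1(\|x(n)\|)\le Y_j$. Hence Step 2 gives stability, and Step 1 with (7) gives a bound on the trajectory which depends only on $R$.

Given $\delta$, take $\eta$ from Step 2 and choose $I$ with $v_i(r)\le\eta$ for all $i\ge I$. A cycle with $Y_j>\eta$ satisfies $F_j<I$, $m_j\le M_I$ and $S_j\ge l^*(x_j)\ge B^{-1}(\eta)$. By (7), there are at most
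$$\frac{1}{\overline\alpha B^{-1}(\eta)}\sum_{i<I}v_i(r)$$
such cycles. Thus $\chi_1(\|x(n)\|)\le\delta$ holds after a time which depends only on $R$ and $\delta$. Stability, uniform boundedness and uniform attractivity together give the $\mathcal{KL}$ estimate. ∎

For linear bounds we can quantify the cost of the entire transient.

**Theorem 8.** *Suppose (3) holds. For every problem in $\mathcal L_\gamma$, Algorithm 5 satisfies $V^{\rm cl}(x_0)\le\Gamma(\gamma)V_\infty(x_0)$, where $\Gamma(\gamma)$ is finite and*
$$\ln\Gamma(\gamma)\le\frac{\ln\gamma}{2\ln b}\big(\ln\gamma+(2+o(1))\ln\ln\gamma\big)\qquad(\gamma\to\infty). \tag{9}$$
*Inequality (5) is violated only finitely often. If no violation occurs after cycle $j$, then*
$$\overline\alpha\sum_{n\ge t_j}l(x(n),u(n))\le V_\infty(x_j).$$
*For sufficiently large $\gamma$, all horizons are at most $3b^3\gamma\ln\ln\gamma$.*

*Proof.* By (6), (7) and $Y_0\le V_\infty(x_0)$, we may take
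$$\Gamma(\gamma):=\frac1{\overline\alpha}\sum_{i\ge0}\frac{\gamma^i}{H_0\cdots H_{i-1}}.$$
Let $L:=\ln\gamma$. By (4), the logarithm of the $i$-th summand, $i\ge1$, is at most
$$i\big(L+\ln i+2\ln(1+\ln i)+C\big)-\tfrac12i^2\ln b.$$
Hence the series converges. For $i\le4L/\ln b$, completing the square bounds this expression by $(L+(1+o(1))\ln L)^2/(2\ln b)$. For $i>4L/\ln b$ and large $L$, it is at most $-i$. This proves (9).

To bound the horizons, let $i=i_j$ and $z:=M_i/\gamma$. Lemma 4 gives $M_i-h_i\ge M_i/b$ and $1/\varepsilon_i\le C\ln^2M_i$. Applying Lemma 3 to the window in Step 1 of the algorithm, we get for $z\ge1$ and $L\ge1$
$$Y_{j+1}\le\frac{\gamma}{h_i}\Big(1-\frac1\gamma\Big)^{M_i-h_i}Y_j\le C\,\frac{(L+\ln z)^2}{z}\,e^{-z/b}\,Y_j\le CL^2e^{-z/b}\,Y_j.$$
If $\gamma$ is large and $z\ge3b\ln L$, this gives $Y_{j+1}\le(1-\overline\alpha)Y_j$. Since $S_j\le Y_j$, (5) then holds in cycle $j+1$.

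A violation in cycle $j+1$ therefore requires $N_j<3b\gamma\ln L$, and the resulting horizon satisfies $N_{j+2}\le b^2N_j$. This is the asserted bound. Since $\mathcal L_\gamma$ grows with $\gamma$, the horizons and hence the number of violations are bounded for every $\gamma$. The remaining estimate follows by summing (5). ∎

## 4. Limits of Adaptation Strategies

From now on $N_0\ge2$ is arbitrary unless stated otherwise.

### 4.1. Simple Adaptation Strategies

The obvious real-time version of horizon adaptation implements $u(n)=\mu_{N_n}(x(n))$, where the horizons $N_n$ are now indexed by time and satisfy
$$N_{n+1}\le N_n+\sigma. \tag{10}$$
The strategies of [17] take this form once both the prolongation per iteration and the number of iterations per sampling instant are bounded. Condition (10) corresponds to the speed $b=\sigma+1$. Nevertheless, no such strategy comes close to (9).

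**Theorem 9.** *Let $\sigma,T\in\mathbb N$, $T\ge N_0$ and $\gamma=4T$. There exist a problem in $\mathcal L_\gamma$ and an initial value $x_0\ne x^*$ such that, for every horizon sequence satisfying (10), the feedback $\mu_{N_n}$ yields*
$$V^{\rm cl}(x_0)\ge\gamma^{-1}\,2^{(\gamma/4-N_0)/\sigma}\,V_\infty(x_0).$$

*Proof.* The states are the pairs $(i,k)$ with $i\in\mathbb N_0$ and $0\le k<T$, identified with $2^i(1+k/T)\in\mathbb R$, and the cost-free absorbing state $x^*=0$. In $(i,k)$ there are three kinds of controls.

* *Waiting* is admissible if $k\ge1$. It leads to $(i,k-1)$ and costs $2^i$.
* *Switching to* $m\in\{0,\dots,T-1\}$ leads to $(i+1,m)$ and costs $2^i(2(T-k)+m/T)$.
* *Stopping* leads to $x^*$ and costs $2^i\gamma$.

This problem lies in $\mathcal L_\gamma$.

Consider a horizon $N\le T$ and measure costs in units of $2^i$. If $N\le k$, the unique optimal control waits throughout.

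If $N>k$, switching to $N-1$ and then waiting costs
$$2(T-k)+2(N-1)+(N-1)/T<\gamma.$$
So an optimal control does not stop, and it has to switch. If it waits $d$ times and then switches to $m$, it costs at least $2(T-k)+2(N-1)+d+m/T$. A second switch adds at least $2$, and avoiding it requires $m\ge N-1-d$. Hence the unique optimum is $d=0$ and $m=N-1$.

Now let $x_0=(0,0)$, so that $V_\infty(x_0)\le\gamma$. If $N_n\le T$ for all $n$, the closed loop never stops and has infinite cost. Otherwise let $n^*$ be the first time with $N_{n^*}>T$. For $0<n<n^*$, the second component of $x(n)$ is smaller than $\max_{m<n}N_m$. Thus a switch occurs at $n=0$ and whenever $N_n$ sets a new record before $n^*$. By (10), successive records differ by at most $\sigma$. Hence more than $(T-N_0)/\sigma$ switches occur, and the stage cost at time $n^*$ is at least $2^{(T-N_0)/\sigma}$. ∎

### 4.2. Arbitrary Adaptation Strategies

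The lower bounds for all controllers of speed $b$ rest on one construction. At each time $n$, one of two controls leads to the equilibrium, but it does so just beyond the depth $E_n$.

**Lemma 10.** *Let $(\lambda_n)$ be a positive sequence tending to $0$ or to $\infty$. Let $\delta>0$ and $B\in\mathcal K_\infty$ satisfy $B(r)\ge r$ and*
$$(1+\delta)\sum_{t=n}^{E_n-1}\lambda_t\le B(\lambda_n)\qquad\text{for all }n\in\mathbb N_0. \tag{11}$$
*For every controller of speed $b$ with initial horizon $N_0$, there exist a problem with $\mathbb X=\mathbb R$, $\mathbb U=\{0,1\}$, $l(x,u)=x^2$, continuous $f$ and $V_\infty(x)\le B(x^2)$, and an initial value $x_0$, such that*
$$x(n)^2\ge\lambda_n\ \text{ for all }n,\qquad V_\infty(x_0)\le(1+\delta)\sum_{t=0}^{N_0-1}\lambda_t.$$
*If $\lambda_n\to\infty$, then $f(\cdot,0)$ and $f(\cdot,1)$ are smooth.*

*Proof.* Assign distinct points $\xi_w>0$ to the finite binary words $w$ such that
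$$\lambda_{|w|}<\xi_w^2<(1+\delta)\lambda_{|w|},$$
where $|w|$ is the length of $w$. These points do not accumulate in $(0,\infty)$. We can therefore surround them by pairwise disjoint compact intervals $I_w\subset(0,\infty)$ on which the same inequalities hold. Choose smooth functions $\phi_w,\psi_w:\mathbb R\to[0,1]$ supported in $I_w$, with $\psi_w(\xi_w)=1$ and $\phi_w=1$ on the support of $\psi_w$.

Fix a sequence $a\in\{0,1\}^{\mathbb N_0}$, and number the positions in a word from $0$. Set $z_w:=0$ if $w$ differs from $a$ at some position $n$ with $E_n\le|w|$, and $z_w:=\xi_w$ otherwise. For $x\in I_w$ and $|w|=n$, define
$$f(x,u):=\begin{cases}\psi_w(x)\,z_{wu},&u=a_n,\\ \phi_w(x)\,z_{wu},&u\ne a_n,\end{cases}$$
and let $f:=0$ elsewhere. This map is smooth for $x\ne0$. It vanishes near $0$ if $\lambda_n\to\infty$, and it is continuous at $0$ if $\lambda_n\to0$. We have $f(z_w,u)=z_{wu}$ for all $w$ and $u$. Thus the control word $w$ steers $x_0:=\xi_\emptyset$ to $z_w$.

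We next verify the bound on $V_\infty$. If $x$ lies in no interval, or if $x\in I_w$ and $\psi_w(x)=0$, then some control leads to $0$ and $V_\infty(x)=x^2$. Otherwise $x\in I_w$ and $\phi_w(x)=1$. With $n=|w|$, the control $1-a_n$ followed by arbitrary controls reaches $0$ within $E_n-n$ steps. Hence
$$V_\infty(x)\le(1+\delta)\sum_{t=n}^{E_n-1}\lambda_t\le B(\lambda_n)\le B(x^2).$$
The case $n=0$ gives the asserted bound on $V_\infty(x_0)$.

The prediction data of depth $E_n$ are determined by the points $z_w$ with $|w|<E_n$, which depend only on $a_0,\dots,a_{n-1}$. We may therefore define $a_n$ recursively as the value $u(n)$ which the controller selects for these data. For this sequence $a$, the closed loop is $x(n)=\xi_{a_0\dots a_{n-1}}$. ∎

With $p:=N_0/(b-1)$, definition (2) gives
$$E_n+p\le b(n+p). \tag{12}$$
We can now show that the condition of Theorem 7 is necessary.

**Theorem 11.** *Let $b>1$ and $c\ge0$. There exist an initial horizon and a controller of speed $b$ which globally asymptotically stabilizes every problem in $\mathcal P_c$ if and only if*
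$$b>e^{c^2/8}.$$
*If $b\le e^{c^2/8}$, then for every controller of speed $b$, with any initial horizon, there exist a smooth scalar problem in $\mathcal P_c$ with two control values and an initial value such that $|x(n)|\to\infty$.*

*Proof.* Sufficiency is Theorem 7. Suppose $c\ge\sqrt{8\ln b}$ and let $B(r):=r\exp(c\sqrt{\max\{0,\ln r\}})$. Define
$$s_n:=s+\ln(n+p),\qquad\lambda_n:=\exp\Big(\frac{s_n^2}{2\ln b}\Big),$$
where $s$ is so large that $s_0\ge0$ and $e^s\ge2(b-1)\sqrt b$.

For $n\le t<E_n$, (12) gives $s_t\le s_n+\ln b$, and thus $\lambda_t\le\sqrt b\,e^{s_n}\lambda_n$. It also gives $E_n-n\le(b-1)e^{s_n-s}$. Therefore
$$2\sum_{t=n}^{E_n-1}\lambda_t\le\lambda_ne^{2s_n}=\lambda_n\exp\big(\sqrt{8\ln b}\,\sqrt{\ln\lambda_n}\big)\le B(\lambda_n).$$
Since $\lambda_n\to\infty$, Lemma 10 with $\delta=1$ completes the proof. ∎

In particular, every speed $b>1$ suffices if $B(r)=O(r\ln^qr)$ for some $q$. In contrast, no finite speed suffices for the class of all problems with $B(r)=O(r^{1+\epsilon})$, however small $\epsilon>0$ is.

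**Remark 12.** Lemma 10 also holds for controllers which access the model by evaluating $f$ at arbitrary points, as multiple shooting methods do. Here we allow $E_n-1$ successive rounds of finitely many evaluations before $u(n)$ is chosen.

To see this, postpone the choices in the proof. Fix the points $\xi_w$ with $|w|=k\ge1$ once the queries of round $k$ are known, avoiding all points and intervals used so far. Fix the intervals $I_w$ with $|w|=n$ once $u(n)$ is known, avoiding all earlier intervals and all points used so far except $\xi_w$. Answer queries at fixed points and in fixed intervals by the formula for $f$, and all other queries by $0$. Before $u(n)$ is chosen, these answers depend only on $a_0,\dots,a_{n-1}$, and they agree with the final map $f$.

For linear bounds, the case of equality in (11) determines the optimal degree of suboptimality. Consider the Markov chain on $\mathbb N_0$ with absorbing state $0$ and transitions
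$$n+1\ \longmapsto\ \begin{cases}n&\text{with probability }1-1/\gamma,\\ E_n&\text{with probability }1/\gamma.\end{cases}$$
Let $\pi(\gamma)$ be the probability that the chain, started in $N_0$, never reaches $0$.

**Theorem 13.** *For all $b>1$, $N_0\ge2$ and $\gamma>1$ we have*
$$\alpha^\star(\mathcal L_\gamma)=\pi(\gamma)>0,$$
*and the supremum is attained by a controller which knows $\gamma$. If $b$ and $N_0$ are fixed and satisfy (3), then*
$$\ln\frac1{\alpha^\star(\mathcal L_\gamma)}=\frac{\ln\gamma}{2\ln b}\big(\ln\gamma+(2+o(1))\ln\ln\gamma\big)\qquad(\gamma\to\infty). \tag{13}$$

*Proof.* *Step 1: the extremal sequence.* Let $D_n$ be the probability of reaching $0$ from $n$. Then $D_0=1$ and $D_n>0$. Since the chain descends only by unit steps, $(D_n)$ is nonincreasing.

Fix $q\in(1-1/\gamma,1)$ and choose $n_0$ with $1-1/\gamma+q^{E_n-n}/\gamma\le q$ for all $n\ge n_0$. If $Z$ denotes the chain, then $q^Z$ is a supermartingale as long as $Z>n_0$. Optional stopping gives $D_n\le q^{n-n_0}\to0$.

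Set $\lambda_n:=D_n-D_{n+1}$. The identity $D_{n+1}=(1-1/\gamma)D_n+D_{E_n}/\gamma$ yields
$$\sum_{t=n}^{E_n-1}\lambda_t=\gamma\lambda_n,\qquad\sum_{t\ge0}\lambda_t=1,\qquad\gamma\lambda_0=\pi(\gamma). \tag{14}$$
If some $\lambda_n$ vanished, then by (14) and $E_n\ge n+2$ all later terms would vanish. This contradicts $D_n>0$ and $D_t\to0$. Hence all $\lambda_n$ are positive.

*Step 2: no controller is better.* Apply Lemma 10 with $B(r)=\gamma r$ to the sequence belonging to $\gamma':=\gamma/(1+\delta)>1$. The resulting problem has $V^{\rm cl}(x_0)\ge1$ and $V_\infty(x_0)\le(1+\delta)\pi(\gamma')$. The probability of surviving $k$ steps is continuous in $\gamma$, and $\pi$ is the infimum of these probabilities. Thus $\pi$ is upper semicontinuous, and $\delta\to0$ gives $\alpha^\star(\mathcal L_\gamma)\le\pi(\gamma)$.

*Step 3: an optimal controller.* Define $s\ge0$ by $V_{N_0}(x_0)-l^*(x_0)=s(\gamma-1)\lambda_0$. We construct update times $n$, beginning with $n=0$, at which
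$$V_{E_n-n}(x(n))-l^*(x(n))\le s(\gamma-1)\lambda_n=s\sum_{t=n+1}^{E_n-1}\lambda_t. \tag{15}$$
At such a time, solve the problem for $x(n)$ with horizon $E_n-n$. Along its solution, indexed by absolute time, put
$$d_t:=l(x(t-1),u(t-1))-l^*(x(t-1))+l^*(x(t))\ge l^*(x(t)).$$
The sum of $d_t$ over $n<t<E_n$ is at most the left hand side of (15). Hence there is a first $n'$ with $n<n'<E_n$ and
$$\sum_{t=n+1}^{n'}(d_t-s\lambda_t)\le0. \tag{16}$$
Follow the solution until time $n'$. By the minimality of $n'$, we have $l^*(x(n'))\le d_{n'}\le s\lambda_{n'}$. Since $V_\infty-l^*\le(\gamma-1)l^*$, (15) holds at $n'$, which becomes the next update time. This controller has speed $b$.

Summing (16) over all updates gives
$$V^{\rm cl}(x_0)\le l^*(x_0)+s(1-\lambda_0)=V_{N_0}(x_0)+s(1-\pi(\gamma)).$$
From $l^*(x_0)\ge V_{N_0}(x_0)/\gamma$ we get $s\le V_{N_0}(x_0)/\pi(\gamma)$. Therefore $\pi(\gamma)V^{\rm cl}(x_0)\le V_{N_0}(x_0)\le V_\infty(x_0)$.

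*Step 4: asymptotics.* We claim that, for all $k,n\in\mathbb N_0$,
$$\gamma\lambda_n\le\frac{b^{k(k+1)/2}}{\gamma^k\,k!}\,(n+p)^k.$$
For $k=0$ this follows from (14). For the induction step, insert the bound into the first identity of (14) and use
$$\sum_{t=n}^{E_n-1}(t+p)^k\le\int_0^{b(n+p)}y^k\,dy,$$
which holds by (12). Taking $n=0$ and $k=\lfloor\ln\gamma/\ln b\rfloor$, Stirling's formula gives
$$\ln\frac1{\pi(\gamma)}\ge\frac{\ln^2\gamma}{2\ln b}+\frac{\ln\gamma\,\ln\ln\gamma}{\ln b}-O(\ln\gamma).$$
The opposite inequality in (13) is Theorem 8. ∎

Comparing (9) and (13), we see that knowledge of $\gamma$ and the additional freedom allowed by Definition 2 do not improve either of the two leading terms attained by Algorithm 5.

## 5. Linear Quadratic Results

We now show that the quasi-polynomial loss also occurs without any nonlinearity. For a problem in $\mathcal Q_\gamma$, the prediction data of depth $E$ are equivalent to
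$$A^kx_0\quad(0\le k\le E-1),\qquad A^kG\quad(0\le k\le E-2).$$
Speed $b$ thus amounts to $b$ block multiplications by $A$ per sampling period in a Krylov iteration. Let
$$\omega:=\tfrac12\big(b+\sqrt{b^2+4}\big),\qquad\text{so that }\omega^2=b\omega+1.$$

**Lemma 14.** *For fixed $b$ and $N_0$, and $\gamma\to\infty$,*
$$\ln\frac1{\alpha^\star(\mathcal Q_\gamma)}\ge\frac{\ln^2\gamma}{2\ln\omega}-O(\ln\gamma).$$

*Proof.* Let $t_{-1}=t_0=0$, $t_{j+1}:=t_{j-1}+E_{t_j}$ and $L_j:=t_{j+1}-t_j$. For $j\ge0$ we then have $L_j\ge2$ and
$$L_{j-1}+L_j=E_{t_j}. \tag{17}$$
Since $t_{j+1}\le bt_j+t_{j-1}+N_0$, there is a constant $C_1$ with $L_j\le C_1\omega^j$. Let $k$ be the largest integer with $8C_1\omega^k\le\gamma$, and set $g_j:=\sqrt{\gamma/(8L_j)}$.

The system consists of blocks $j=0,\dots,k$. Block $j$ has a scalar input $u_j$ and two shift registers $y_{j,0},\dots,y_{j,L_j-1}$ and $z_{j,1},\dots,z_{j,L_j-1}$. In each time step, every entry moves to the next position of its register. The registers are fed by
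$$z_{j,1}^+=u_j,\qquad y_{0,0}^+=0,\qquad y_{j+1,0}^+=g_{j+1}\big(\theta_jy_{j,L_j-1}+z_{j,L_j-1}\big)\quad(j<k),$$
with signs $\theta_j\in\{-1,1\}$.

To bound $V_\infty$, apply the feedback $u_j=-\theta_jy_{j,0}$ to an arbitrary initial state. Let $X_j$ be the squared norm of its $j$-th block, and $X_{-1}:=0$. Every value in $y_{j,0}$ is cancelled at the end of block $j$ and causes a total cost of $2L_j$ times its square. Only the initial entries in positions $i\ge1$ reach the next block, so
$$\sum_{t\ge1}y_{j+1,0}(t)^2\le2g_{j+1}^2X_j.$$
The cost of block $j$ is therefore at most
$$2L_jX_j+4L_jg_j^2X_{j-1}\le\tfrac\gamma4X_j+\tfrac\gamma2X_{j-1}.$$
Hence the problem lies in $\mathcal Q_\gamma$ for every choice of signs.

Let $x_0$ have $y_{0,0}=1$ and all other entries zero, so that $V_\infty(x_0)\le\gamma$. For every control we have $y_{j+1,0}(t)=0$ for $t<L_j$, and
$$y_{j+1,0}(t+L_j)=g_{j+1}\big(\theta_jy_{j,0}(t)+u_j(t)\big)\qquad(t\ge0).$$
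Thus $\theta_j$ affects no predicted state before time $L_{j-1}+L_j$. By (17), the closed loop states and controls up to time $t_j$ do not depend on $\theta_j,\dots,\theta_k$. We can therefore choose the signs successively such that $\theta_jy_{j,0}(t_j)u_j(t_j)\ge0$. Then
$$V^{\rm cl}(x_0)\ge y_{k,0}(t_k)^2\ge\prod_{j=1}^kg_j^2\ge\omega^{k(k-1)/2}.$$
Since $k=\ln\gamma/\ln\omega+O(1)$, the assertion follows. ∎

The matching controller uses superposition. The part of the state which was caused by recent inputs can be predicted further ahead than the state itself.

**Lemma 15.** *Let $\vartheta\in(0,1)$ satisfy $b\vartheta^2\ge1$, and let $\omega_\vartheta>1$ be the positive root of $z^2=\vartheta(bz+1)$. There is a controller of speed $b$ with initial horizon $N_0$, independent of $\gamma$, such that every problem in $\mathcal Q_\gamma$ satisfies*
$$V^{\rm cl}(x_0)\le C_3\,\gamma^2\exp\Big(\frac{\ln^2(C_2\gamma)}{2\ln\omega_\vartheta}\Big)V_\infty(x_0),$$
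*where $C_2$ and $C_3$ depend only on $b$ and $\vartheta$.*

*Proof.* We split the state into *components* $(s,t,\xi)$, where $t\ge s$ is the time of creation. The initial component is $(0,0,x_0)$. All others will have the form
$$\xi=\sum_{\tau=s}^{t-1}A^{t-1-\tau}Gv(\tau) \tag{18}$$
with known $v$. In both cases, the prediction data of depth $E_n$ determine all trajectories which start in $\xi$ at time $t$, up to time $s+E_n-1$.

*Treatment of one component.* Define
$$n_0:=t,\qquad e_k:=s+E_{n_k}-1,\qquad n_{k+1}:=\lceil\vartheta e_k\rceil.$$
From $E_n-1>bn$ and $b\vartheta^2\ge1$ we obtain
$$n_1>\vartheta(s+bt),\qquad e_{k+1}>b\vartheta e_k,\qquad t<n_1\le e_0<n_2\le e_1<\cdots. \tag{19}$$
At time $n_k$, compute the optimal solution $(x^k,u^k)$ on the times $t,\dots,e_k$ with $x^k(t)=\xi$. Its cost is at most $\gamma|\xi|^2$.

Set $\tau_0:=t$. For $k\ge1$, choose at time $n_k$ an integer $\tau_k\in[n_k,e_{k-1}]$ which minimizes the norm of
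$$\xi_k:=x^{k-1}(\tau_k)-x^k(\tau_k).$$
The interval contains more than $(1-\vartheta)e_{k-1}$ integers, so
$$|\xi_k|^2\le\frac{4\gamma|\xi|^2}{(1-\vartheta)e_{k-1}}. \tag{20}$$
For $\tau_k\le n<\tau_{k+1}$, the component has the state $x^k(n)$ and the control $u^k(n)$. At time $\tau_k$, $k\ge1$, it creates the child $(t,\tau_k,\xi_k)$, which has the form (18) with $v=u^{k-1}-u^k$.

*The controller.* At each time we apply the sum of the controls of all existing components. Their number is finite, because children are created strictly later than their parents and at distinct times. Each jump in the state of a component is compensated by the new child. By linearity, $x(n)$ is therefore the sum of the states of all components.

*The cost.* By Lemma 3 and $\tau_k-t\ge k$, the whole trajectory of a component costs at most
$$\sum_{k\ge0}(1-1/\gamma)^k\gamma|\xi|^2=\gamma^2|\xi|^2.$$
Let $\Sigma_d$ be the sum of $|\xi|$ over all components of generation $d$, so that $\Sigma_0=|x_0|$. The triangle inequality in $\ell^2$ gives
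$$\sqrt{V^{\rm cl}(x_0)}\le\gamma\sum_{d\ge0}\Sigma_d.$$
By (19), the creation times along a line of descent satisfy $t^{(d+1)}>\vartheta(bt^{(d)}+t^{(d-1)})$ for $d\ge1$, and $t^{(1)},t^{(2)}\ge1$. By induction, every component of generation $d$ has $e_0\ge\max\{t,1\}\ge\omega_\vartheta^{d-2}$.

Since $b\vartheta>1$, (19) and (20) bound the norms of its children by a geometric series. This yields $\Sigma_{d+1}\le(C_2\gamma\,\omega_\vartheta^{-d-1})^{1/2}\,\Sigma_d$. Completing the square, we obtain
$$\sum_{d\ge0}\Sigma_d\le|x_0|\sum_{d\ge0}\exp\Big(\frac d2\ln(C_2\gamma)-\frac{d^2}4\ln\omega_\vartheta\Big)\le\sqrt{C_3}\,|x_0|\exp\Big(\frac{\ln^2(C_2\gamma)}{4\ln\omega_\vartheta}\Big).$$
The assertion follows from $|x_0|^2\le V_\infty(x_0)$. ∎

**Theorem 16.** *For fixed $b>1$ and $N_0\ge2$, the class of linear quadratic problems of arbitrary dimension with $V_\infty(x)\le\gamma|x|^2$ satisfies*
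$$\lim_{\gamma\to\infty}\frac{\ln\big(1/\alpha^\star(\mathcal Q_\gamma)\big)}{\ln^2\gamma}=\frac1{2\ln\big((b+\sqrt{b^2+4})/2\big)}.$$

*Proof.* Combine Lemmas 14 and 15, and use $\omega_\vartheta\to\omega$ as $\vartheta\to1$. ∎

The controllers in Theorem 13 and Lemma 15 respect the limit on predictions in Definition 2. Unlike for Algorithm 5, we make no claim about their remaining computational effort.

## 6. Conclusion

For undisturbed problems in $\mathcal P_c$, horizon adaptation without an inner loop achieves global stability exactly when predictions run more than $e^{c^2/8}$ times faster than the plant. Under a linear controllability bound every speed $b>1$ suffices. The unavoidable worst case loss is then quasi-polynomial in the bound, even for linear quadratic problems of arbitrary dimension.

Several questions remain open. Algorithm 5 keeps the plant in open loop during a cycle, and we do not know the critical speed under persistent disturbances. It is also open how the bounds change for linear systems of fixed dimension, for solvers whose effort grows superlinearly with the horizon, and for solvers which return only local minimizers.
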